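# Testing Normality of Autoregression without Causality: the Minimax Rate

Claude

*Autonomous unpublished manuscript*

We test normality of the innovations of a stationary $AR(p)$ sequence whose characteristic roots may lie on either side of the unit circle. The coefficients are unknown, $1\le p\le n$, and the ratio of the largest to the smallest value of the spectral density is bounded by a fixed constant greater than one. We prove that the minimax separation rate, in the Kolmogorov and in the $\omega^2$ distance, is $\sqrt{p/n}$. It is attained by maximizing a statistic of Kolmogorov or $\omega^2$ type over all admissible filters. In particular, tests that are consistent uniformly in the coefficients exist if and only if $p=o(n)$. For each $\gamma\in(0,1)$ we also construct a fixed non-normal innovation law and a prior on the coefficients such that, for $p\ge n^\gamma$, no polynomial statistic of degree at most $p^{1-\gamma}$ separates the resulting model from a Gaussian one.

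AMS **2020 Subject Classification:** Primary 62M10; secondary 62G10, 62C20, 60G15.

## 1. Introduction

This paper asks how small a departure from normality can be detected in a stationary autoregression when the position of the characteristic roots is unknown.

Normality of innovations is usually checked with the empirical distribution function of the residuals. The theory of such tests was developed in [5] for the stationary $AR(p)$ model, in [17, 21] for fitted models of growing order, and in [14] for models with unit and explosive roots. Boldin [6], whose note is our starting point, obtained the power of the residual Kolmogorov and $\omega^2$ tests of normality against the mixtures $(1-n^{-1/2})\Phi+n^{-1/2}H$. For fixed $p$, and $H$ with zero mean, finite variance and a Lipschitz density, this power is asymptotically the same as for independent observations.

All these results assume causality: each innovation is independent of the earlier observations. But the autoregression equation has a stationary solution whenever no root lies on the unit circle. Noncausal models and the related all-pass models have a large literature; see [1, 8, 19, 23].

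For a test of normality, causality is an awkward assumption. Reflecting a root in the unit circle does not change the law of a Gaussian sequence, up to scale. The position of the roots can therefore be identified only when the hypothesis is false. It is a nuisance parameter present only under the alternative, in the sense of Davies [10]. To our knowledge, its effect on the best attainable power has not been determined.

We determine this effect for all $1\le p\le n$. As in the theory of long autoregressions [3], we assume that the spectral density has a bounded ratio of maximum to minimum. The results are as follows.

* A maximal test of Kolmogorov or $\omega^2$ type detects every innovation law at distance $C\sqrt{p/n}$ from the normal family. No smoothness is needed, and only a logarithmic moment (Theorem 1).
* No test detects all laws at distance $c\sqrt{p/n}$. This holds already for smooth mixtures of the kind used in [6] and for one suitably chosen spectral density, known to the statistician (Theorem 2). Not knowing the phase of the filter thus costs a factor of order $p$ in sample size.
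* Polynomial statistics, such as sample cumulants and polyspectra, can be far from optimal. For every power of $p$ there is a fixed law that they do not detect from that many observations, although $O(p)$ observations suffice (Theorem 3).

Several of the ideas we use are known. Maximizing non-normality over linear combinations underlies the multivariate tests of [22] and minimum entropy deconvolution [12]. For independent $p$-dimensional vectors, the rate $\sqrt{p/n}$ of the maximal Kolmogorov statistic follows from Vapnik–Chervonenkis theory; see also [4]. Our lower bounds use the second moment method [15] and its low-degree form [18]. Hiding a non-normal component by matching moments is the device of [11].

The arguments for independent vectors do not carry over to a single trajectory. The lag vectors overlap, and splitting them into blocks gives only the rate $p/\sqrt n$. The second moment of the likelihood ratio does not factorize either. We overcome the first difficulty by adding independent noise at each step of a chaining argument. For the second we prove a dimension-free inequality for two correlated Gaussian samples (Lemma 1).

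Section 2 introduces the model and the statistics. The results are stated in Section 3 and proved in Section 4.

## 2. The model and the test statistics

Let
$$
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\varepsilon_t,\qquad t\in\mathbb Z, \tag{1}
$$
where the $\varepsilon_t$ are independent with an unknown distribution function (d.f.) $G$. The parameters $\beta_1,\dots,\beta_p,\nu$ are unknown. We observe
$$
V=(v_{1-p},\dots,v_n),\qquad 1\le p\le n .
$$
A number $M>1$ is fixed throughout.

**Condition (i).** The polynomial $1-\beta_1z-\dots-\beta_pz^p$ has no zeros on $|z|=1$, and the ratio of its largest to its smallest modulus there is at most $M$.

**Condition (ii).** $\mathsf E\log^+|\varepsilon_1|<\infty$.

Under these conditions (1) has a strictly stationary solution, which is a two-sided moving average of the $\varepsilon_t$. Nothing is assumed about the number of zeros inside the circle.

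Normality is preserved by affine maps, so we absorb $\nu$ and a constant factor into $\varepsilon_t$. With $B$ the backward shift, the model becomes
$$
a(B)v_t=\varepsilon_t,\qquad a\in\mathcal A_p. \tag{2}
$$
Here $\mathcal A_p$ is the set of real polynomials of degree at most $p$ with $1\le|a(z)|\le M$ on $|z|=1$. (A zero at the origin only renumbers the innovations.) We write $P_{a,G}$ for the law of $V$. The hypothesis is
$$
H_0:\quad G\ \text{is a nondegenerate normal d.f.}
$$

Let $\Phi$ and $\varphi$ be the standard normal d.f. and density. The Kolmogorov and $\omega^2$ distances from $G$ to the normal family are
$$
\Delta_\infty(G)=\inf_{\mu,\,\sigma>0}\sup_x|G(\mu+\sigma x)-\Phi(x)|,
$$
$$
\Delta_2(G)=\inf_{\mu,\,\sigma>0}\Big(\int[G(\mu+\sigma x)-\Phi(x)]^2\,d\Phi(x)\Big)^{1/2}.
$$
Below, $\Delta$ stands for either of them. Both are invariant under changes of location and scale, and
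$$
\Delta_2\le\Delta_\infty,\qquad |\Delta(F)-\Delta(G)|\le\sup_x|F(x)-G(x)|. \tag{3}
$$

For a polynomial $b$ of degree at most $p$, define the residual empirical d.f.
$$
\hat G_{n,b}(x)=n^{-1}\sum_{t=1}^nI\big(b(B)v_t\le x\big).
$$
The classical tests substitute one estimate of $a$ for $b$. We use instead the *maximal statistic*
$$
T_n=\sup_{b\in\mathcal A_p}\Delta(\hat G_{n,b}). \tag{4}
$$

## 3. Statement of the problem and main results

For $\rho>0$ define the minimax sum of error probabilities
$$
R_{n,p}(\rho)=\inf_\phi\Big\{\sup_{a\in\mathcal A_p,\ G\text{ normal}}\mathsf E_{a,G}\,\phi+\sup_{a\in\mathcal A_p,\ \Delta(G)\ge\rho}\mathsf E_{a,G}(1-\phi)\Big\}.
$$
The infimum is over all randomized tests based on $V$, and $G$ satisfies Condition (ii). Our aim is to find the order of $\rho$ at which $R_{n,p}(\rho)$ passes from one to zero.

**Theorem 1.** *There is a constant $C_0=C_0(M)$ such that the following holds for all $1\le p\le n$ and $z\ge p$.*

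*(a) If $\{v_t\}$ is any stationary Gaussian sequence whose spectral density satisfies $0<\sup f\le M^2\inf f$, then*
$$
P\big(T_n>C_0\sqrt{z/n}\big)\le e^{-z}.
$$
*In particular, this holds in model (2) under $H_0$.*

*(b) If $a\in\mathcal A_p$, Condition (ii) holds and $\Delta(G)\ge2C_0\sqrt{z/n}$, then*
$$
P_{a,G}\big(T_n\le C_0\sqrt{z/n}\big)\le e^{-z}.
$$

We now describe the least favourable alternatives. Let $h_k$ be the Hermite polynomial of degree $k$, normalized by $\int h_k^2\,d\Phi=1$. For even $k\ge6$ it is bounded below. Hence, for some $\theta_k>0$ and all $0<\theta\le\theta_k$,
$$
G_{k,\theta}(x)=\int_{-\infty}^x\big(1+\theta h_k(y)\big)\varphi(y)\,dy \tag{5}
$$
is a d.f. It is a mixture of $\Phi$ and the fixed d.f. $H=G_{k,\theta_k}$, with weight $\theta/\theta_k$ on $H$. This $H$ has zero mean, unit variance and a Lipschitz density, as required in [6].

In Section 4.3 we construct a finite set $\mathcal F_p\subset\mathcal A_p$ of polynomials that all have the same modulus on the unit circle. The Gaussian law $P_0=P_{a,\Phi}$ is then the same for all $a\in\mathcal F_p$. Put
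$$
\bar P_{k,\theta}=\frac1{|\mathcal F_p|}\sum_{a\in\mathcal F_p}P_{a,G_{k,\theta}} .
$$
Every model in this mixture has the same mean and spectral density as the Gaussian one.

**Theorem 2.** *Let $k\ge6$ be even. There are $c,C>0$, depending only on $M$ and $k$, such that for $1\le p\le n$ and $0<\theta\le c\sqrt{p/n}$,*
$$
\sup_A|\bar P_{k,\theta}(A)-P_0(A)|\le C\,\theta\sqrt{n/p}\;p^{-1/8}.
$$

Together the two theorems give our main result.

**Corollary 1.** *There are $c,C>0$, depending only on $M$, such that for all $1\le p\le n$*
$$
R_{n,p}\big(C\lambda\sqrt{p/n}\big)\le2e^{-\lambda^2p}\quad(\lambda\ge1),
$$
$$
R_{n,p}\big(c\lambda\sqrt{p/n}\big)\ge1-\lambda p^{-1/8}\quad(0<\lambda\le1).
$$
*Thus the minimax separation rate is $\sqrt{p/n}$, both for $\Delta_\infty$ and for $\Delta_2$.*

**Corollary 2.** *Let $1\le p=p_n\le n$. The following are equivalent.*

1. *$p=o(n)$.*
2. *There are tests whose size tends to zero and whose power tends to one against each fixed non-normal $G$ satisfying Condition (ii), both uniformly in $a\in\mathcal A_p$.*

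The loss in Theorem 2 is due entirely to the unknown position of the roots. Exactly one member of $\mathcal F_p$ is causal. If causality were assumed in this submodel, the innovations would be observable, and (5) would be detected as soon as $\theta\sqrt n\to\infty$.

The statistic (4) requires a search over $\mathcal A_p$. Many common tests of Gaussianity are built instead from sample moments or polyspectra, which are polynomials in the data. The next theorem limits what polynomials can do.

**Theorem 3.** *For each $\gamma\in(0,1)$ there are $k$ and $\theta>0$, depending only on $\gamma$, with the following property. Let $n$ be sufficiently large and $n^\gamma\le p\le n$. Then every polynomial $Q(V)$ of degree at most $p^{1-\gamma}$ satisfies*
$$
\Big|\int Q\,d\bar P_{k,\theta}-\int Q\,dP_0\Big|\le C(M,\gamma)\,n^{-1/4}\,\big(\operatorname{Var}_{P_0}Q\big)^{1/2}.
$$

Here the law $G_{k,\theta}$ does not depend on $n$. By Theorem 1 it is detected from $O(p)$ observations, while Theorem 3 allows $p^{1/\gamma}$ observations. Bounds of this kind are regarded as evidence of computational hardness [18], but we claim only the stated inequality.

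Finally, we record what happens to the classical tests for fixed $p$. Let $\hat G_n$ and $\hat s_n^2$ be the empirical d.f. and the mean square of the residuals of the least squares fit to the centred data. Under $H_0$ the process $n^{1/2}[\hat G_n(\hat s_n\Phi^{-1}(t))-t]$ converges in $D[0,1]$ to a centred Gaussian process $u(t)$; see [5, 6].

**Proposition 1.** *Fix $p$, $a\in\mathcal A_p$, an even $k\ge6$ and $\lambda>0$. Let $a_*$ be a real polynomial with no zeros in $|z|\le1$ and with $|a_*|=|a|$ on $|z|=1$. Write $a(z)/a_*(z)=\sum_{j\ge0}g_jz^j$. If $G=G_{k,\lambda/\sqrt n}$, then*
$$
n^{1/2}\big[\hat G_n(\hat s_n\Phi^{-1}(t))-t\big]\xrightarrow{D[0,1]}u(t)+\Big(\sum_jg_j^k\Big)\delta(t),
\qquad \delta(t)=\lambda\int_{-\infty}^{\Phi^{-1}(t)}h_k\,d\Phi .
$$

For causal $a$ the factor $\sum g_j^k$ equals one, and we recover the shift found in [6]. If $a$ has a zero in $0<|z|<1$, then $\max_j|g_j|<1$, and the factor decreases exponentially in $k$.

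We do not know whether Theorem 1 has an analogue uniform in $M$. Also, the lower bound uses laws whose first five moments are normal, so we make no claim about the rate against skewness or kurtosis alone.

## 4. Proofs

The letters $c,C$ denote positive constants that depend only on $M$ and $k$, and in the proof of Theorem 3 also on $\gamma$. Integrals over the circle are taken with respect to $d\omega/2\pi$. We use two known inequalities.

**Gaussian decoupling** ([9, Theorem 1]; the scalar stationary case goes back to [16]). Let $X_1,\dots,X_n$ be centred jointly Gaussian vectors with covariance matrix $\Sigma=(\Sigma_{st})$. If $\Sigma\preceq q\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})$, then for nonnegative measurable $f_t$
$$
\mathsf E\prod_tf_t(X_t)\le\prod_t\big(\mathsf Ef_t(X_t)^q\big)^{1/q}. \tag{6}
$$

**Concentration on the cube** (a special case of [7, Theorem 6.7]). Let $F$ be a real function of independent fair bits, and let $F^{(i)}$ be its value after the $i$th bit is changed. If $\sum_i(F-F^{(i)})^2\le v$ everywhere, then
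$$
P(|F-\mathsf EF|>y)\le2e^{-y^2/(2v)}. \tag{7}
$$

### 4.1. Proof of Theorem 1

(a) We may assume that $\kappa:=\sqrt{z/n}\le1$. By affine invariance we may also assume $\mathsf Ev_t=0$ and $1\le f\le M^2$, where $\operatorname{Var}(b(B)v_t)=\int|b|^2f$.

Write $\|b\|$ for the maximum of $|b|$ on the circle. Let $\mathcal B$ be the set of real polynomials of degree at most $p$ with $\|b\|\le M$ and $\operatorname{Var}(b(B)v_t)=1$. Every element of $\mathcal A_p$ has a positive multiple in $\mathcal B$. So it suffices to show that, with probability at least $1-e^{-z}$,
$$
\sup_{b\in\mathcal B}\sup_x|\hat G_{n,b}(x)-\Phi(x)|\le C\kappa. \tag{8}
$$

*The chain.* For $j\ge0$ choose a $2^{-j}M$-net $\mathcal B_j\subset\mathcal B$ for the norm $\|\cdot\|$. By comparison of volumes we can take $|\mathcal B_j|\le(1+2^{j+1})^{p+1}$. Let $S_j=\{\Phi^{-1}(i2^{-j}):0\le i\le2^j\}$.

Take independent standard normal variables $\eta_t^j$, independent of $\{v_t\}$, and put
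$$
X_t^{j,b}=\sqrt{1-4^{-j}}\;b(B)v_t+2^{-j}\eta_t^j,\qquad
W_j(b,x)=\sum_{t=1}^n\big[I(X_t^{j,b}\le x)-\Phi(x)\big].
$$
Each $X_t^{j,b}$ is standard normal, and $W_0(b,x)=0$ for $x\in S_0=\{\pm\infty\}$.

A *link* at level $j$ is a pair $(b,x)\in\mathcal B_j\times S_j$, $(b',x')\in\mathcal B_{j+1}\times S_{j+1}$ such that $\|b-b'\|\le2^{-j}M$ and $|\Phi(x)-\Phi(x')|\le2^{-j}$. Every $(b',x')$ belongs to some link.

*One link.* Write $X_t=X_t^{j,b}$ and $X_t'=X_t^{j+1,b'}$. Then
$$
Z_t:=2^j(X'_t-X_t)=\tilde b(B)v_t+\tfrac12\eta_t^{j+1}-\eta_t^j
$$
for a polynomial $\tilde b$ with $\|\tilde b\|\le2M$. Hence the covariance matrix of the $2n$-vector $(X_t,Z_t)_{t\le n}$ has norm at most $C$.

Since $\eta_t^{j+1}$ is independent of $X_t$ and of the other terms of $Z_t$, we have $\operatorname{Var}(Z_t\mid X_t)\ge1/4$. Each diagonal $2\times2$ block therefore has determinant at least $1/4$, and so its least eigenvalue is at least $c$. Thus (6) applies to the vectors $(X_t,Z_t)$ with $q=q(M)$. This is the purpose of the added noise.

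Let $Y_t=I(X_t'\le x')-I(X_t\le x)$. The variables $X_t+X_t'$ and $X_t-X_t'$ are independent, their variances add up to $4$, and the second variance is at most $C4^{-j}$. Therefore
$$
\mathsf EY_t^2\le2^{-j}+P\big(|X_t+X_t'-2x|\le|X_t-X_t'|\big)\le C2^{-j}.
$$
By (6), for $|\lambda|\le1$,
$$
\mathsf E\exp\Big\{\lambda\sum_t(Y_t-\mathsf EY_t)\Big\}\le\exp(Cn2^{-j}\lambda^2).
$$
Consequently, for every $y>0$, with probability at least $1-2e^{-y}$,
$$
|W_{j+1}(b',x')-W_j(b,x)|\le C\big(\sqrt{n2^{-j}y}+y\big). \tag{9}
$$

*Summation.* There are at most $e^{Cp(j+1)}$ links at level $j$. Apply (9) with $y=C'z(j+1)$ and a large constant $C'$. Since $z\ge p$, with probability at least $1-e^{-z}/2$ the bound holds for all links at all levels.

Let $J\ge0$ be the least integer with $2^{-J}\le\kappa^{3/2}$. On the event just described,
$$
n^{-1}\max_{\mathcal B_J\times S_J}|W_J|\le C\kappa+C\kappa^2J^2\le C\kappa .
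$$
By monotonicity in $x$, the same bound holds on $\mathcal B_J\times\mathbb R$ with a larger $C$.

*Removing the noise.* With probability at least $1-e^{-n}/2\ge 1-e^{-z}/2$,
$$
\sum_{t=1-p}^nv_t^2+\sum_{t=1}^n(\eta_t^J)^2\le Cn .
$$
Given $b\in\mathcal B$, let $b_J$ be a nearest point of $\mathcal B_J$. Convolution with a polynomial has operator norm $\|\cdot\|$ on $\ell^2$, so on this event
$$
\sum_{t=1}^n\big(b(B)v_t-X_t^{J,b_J}\big)^2\le Cn4^{-J}\le Cn\kappa^3 .
$$
At most $Cn\kappa$ of these differences exceed $\kappa$ in modulus. Hence, on both events,
$$
\Phi(x-\kappa)-C\kappa\le\hat G_{n,b}(x)\le\Phi(x+\kappa)+C\kappa
$$
for all $b$ and $x$. This proves (8).

(b) Take $C_0\ge2$. The function $\hat G_{n,a}$ is the empirical d.f. $G_n$ of $\varepsilon_1,\dots,\varepsilon_n$. By (3), $T_n\ge\Delta(G)-\sup|G_n-G|$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives
$$
P\big(\sup|G_n-G|>\sqrt{z/n}\big)\le2e^{-2z}\le e^{-z}. \qquad\square
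$$

### 4.2. An inequality for two Gaussian samples

Let $x=(x_s)$ and $y=(y_t)$ be finite, jointly Gaussian vectors, each with independent standard normal coordinates. Their cross-covariance matrix $U_{ts}=\mathsf Ey_tx_s$ has operator norm at most one. For an index set $S$ write $h_S(x)=\prod_{s\in S}h_k(x_s)$, and put
$$
Z_m(U)=\sum_{|S|=|T|=m}\mathsf E\,h_S(x)h_T(y),\qquad Z_U(\tau)=\sum_{m\ge0}Z_m(U)\tau^m .
$$
Wiener chaoses of different orders are orthogonal, so
$$
\mathsf E\prod_s\big(1+\theta h_k(x_s)\big)\prod_t\big(1+\theta h_k(y_t)\big)=Z_U(\theta^2). \tag{10}
$$

**Lemma 1.** *Let $k\ge6$ be even. There are $K,\tau_0>0$, depending only on $k$, such that for all complex $\tau$ with $|\tau|\le\tau_0$*
$$
|Z_U(\tau)|\le\exp\Big(K|\tau|\sum_{s,t}|U_{ts}|^k\Big).
$$

*Proof.* In this proof the constants depend only on $k$.

*Step 1: a differential formula.* For a real vector $\zeta$,
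$$
\mathsf E\,h_T(y)e^{\zeta\cdot x-|\zeta|^2/2}=\mathsf E\,h_T(y+U\zeta)=\prod_{t\in T}\frac{(U\zeta)_t^k}{\sqrt{k!}} .
$$
Expand the exponential in Hermite polynomials. For $|S|=|T|$ we see that $\mathsf Eh_S(x)h_T(y)$ is the coefficient of $\prod_{s\in S}\zeta_s^k$ in $\prod_{t\in T}(U\zeta)_t^k$. For $|S|\ne|T|$ this coefficient is zero.

For complex $\zeta$ and a set $R$ of column indices, define
$$
D_s=\frac1{k!}\frac{\partial^k}{\partial\zeta_s^k},\qquad
Q_R(\zeta)=\prod_{s\in R}(1+\tau D_s)\ \prod_t\big(1+(U\zeta)_t^k\big).
$$
Then $Z_U(\tau)=Q_R(0)$ when $R$ is the set of all columns.

*Step 2: every set contains a direction of slow growth.* Put $\psi(w)=\log(1+|w|^k)$ on $\mathbb C=\mathbb R^2$, and
$$
\Psi(\zeta)=\sum_t\psi\big((U\zeta)_t\big),\qquad \kappa_s=\sum_t|U_{ts}|^k,\qquad \pi_k(\ell)=\ell^{k/2}+\ell^{k/2-1}.
$$
Let $\mathbf e_s$ be the $s$th coordinate vector. We claim that there is $C_1$ with the following property. For every $\zeta$ and every set $R$ of $r\ge1$ columns, some $s\in R$ satisfies
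$$
\Psi(\zeta+z\mathbf e_s)\le\Psi(\zeta)+C_1
\quad\text{whenever}\quad
|z|^k\big[\pi_k(\Psi(\zeta)/r)+\kappa_s\big]\le1. \tag{11}
$$

Let $m(w)=\min(|w|,1)$. Direct differentiation gives
$$
\psi\ge m^k/2,\qquad|\nabla\psi|\le Cm^{k-1},\qquad\|\nabla^2\psi\|\le Cm^{k-2}.
$$
By Taylor's formula,
$$
\psi(w+z)\le\psi(w)+\nabla\psi(w)\cdot z+Cm(w)^{k-2}|z|^2+C|z|^k .
$$
Set $w=U\zeta$ and
$$
\Gamma_s=\sum_tU_{ts}\nabla\psi(w_t),\qquad H_s=\sum_tU_{ts}^2\,m(w_t)^k .
$$
Since $\sum_tU_{ts}^2\le1$, Hölder's inequality yields
$$
\Psi(\zeta+z\mathbf e_s)-\Psi(\zeta)\le|\Gamma_s||z|+CH_s^{1-2/k}|z|^2+C\kappa_s|z|^k. \tag{12}
$$
Since $\|U\|\le1$, we have $\sum_s(|\Gamma_s|^2+H_s)\le C\Psi(\zeta)$. So some $s\in R$ has $|\Gamma_s|^2+H_s\le C\Psi(\zeta)/r$. For this $s$, and $z$ as in (11), each of the three terms in (12) is bounded by a constant. This proves the claim.

*Step 3: a majorant.* Put $K=e^{2C_1}$, $\delta=K|\tau|$, and for $\ell\ge0$
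$$
F_r(\ell)=\ell+\sum_{i=1}^r\log\big(1+\delta\pi_k(\ell/i)\big).
$$
We have $\ell\pi_k'(\ell)\le(k/2)\pi_k(\ell)$, and $\pi_k$ is increasing. Hence for $\ell>0$
$$
0\le F_r'(\ell)-1\le\frac k{2\ell}\sum_{i\ge1}\min\{1,\delta\pi_k(\ell/i)\}
\le\frac k2\int_0^\infty\min\{1,\delta\pi_k(1/t)\}\,dt .
$$
The integral is finite because $k\ge6$, and it tends to zero with $\delta$. Choose $\tau_0$ so that $1\le F_r'\le2$ for all $r$ whenever $|\tau|\le\tau_0$.

*Step 4: induction.* We show by induction on $r=|R|$ that, for all $\zeta$,
$$
|Q_R(\zeta)|\le\exp\Big\{F_r(\Psi(\zeta))+\delta\sum_{s\in R}\kappa_s\Big\}. \tag{13}
$$
This is clear for $r=0$. Given $R$ and $\zeta$, choose $s$ as in (11) and put $R'=R\setminus\{s\}$. The operators $D_s$ commute, so $Q_R=Q_{R'}+\tau D_sQ_{R'}$.

Let $E$ be the right side of (13) for $R'$ at the point $\zeta$. By (11), the induction hypothesis and $0\le F_{r-1}'\le2$, we have $|Q_{R'}(\zeta+z\mathbf e_s)|\le KE$ on the disc in (11). Cauchy's inequality for the $k$th derivative gives
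$$
|Q_R(\zeta)|\le E\big\{1+\delta\pi_k(\Psi(\zeta)/r)+\delta\kappa_s\big\}
\le E\big\{1+\delta\pi_k(\Psi(\zeta)/r)\big\}e^{\delta\kappa_s}.
$$
(If the disc is the whole plane, the derivative vanishes.) This is (13) for $R$.

Finally, take $\zeta=0$ and use $\Psi(0)=F_r(0)=0$. $\square$

### 4.3. The least favourable polynomials

Fix $L\ge8\pi$ so large that
$$
\prod_{l\ge1}\frac{1+e^{-Ll}}{1-e^{-Ll}}\le M .
$$
With $J=\lfloor\log_2p\rfloor$ put
$$
p_l=2^{J-l},\qquad d_l=Ll/p_l,\qquad r_l=1-d_l .
$$
We use the levels $l\ge1$ for which $d_l\le1/2$; for small $p$ there are none. At these levels $p_l$ is an even integer and $r_l^{p_l}\le e^{-Ll}$. So a positive multiple $a_*$ of
$$
\prod_l\big(1+(r_lz)^{p_l}\big)
$$
belongs to $\mathcal A_p$.

Let $\Theta_l$ be the set of the $p_l$ odd multiples of $\pi/p_l$ in $(-\pi,\pi)$. Then
$$
1+(r_lz)^{p_l}=\prod_{\alpha\in\Theta_l,\ \alpha>0}(1-2r_lz\cos\alpha+r_l^2z^2).
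$$
Replacing a quadratic factor by $r_l^2-2r_lz\cos\alpha+z^2$ reflects its two zeros and leaves its modulus on the circle unchanged. Let $\mathcal F_p$ consist of all polynomials obtained from $a_*$ by such replacements. A uniformly distributed $a\in\mathcal F_p$ is given by independent fair bits, one for each quadratic factor.

The ratio $g=a/a_*=\sum_{j\ge0}g_jz^j$ is a finite Blaschke product with real coefficients. It has modulus one on the circle and winding number at most $p$. Therefore
$$
\sum_jg_j^2=1,\qquad\sum_jjg_j^2\le p. \tag{14}
$$
The next lemma says that this random filter spreads out any fixed sequence.

**Lemma 2.** *Let $\xi\in\ell^2(\mathbb Z)$ be real with $\|\xi\|_2\le1$. Let $a$ be uniform on $\mathcal F_p$, and put $Y=\sup_t|(g*\xi)_t|$. Then $Y\le1$ and*
$$
P(pY^3>x)\le e^{-cx}\qquad\text{for all }x\ge C\log(2p).
$$

*Proof.* The bound $Y\le1$ follows from (14). Put $y=(x/p)^{1/3}$. We may assume that $y\le1$ and that $x=py^3$ exceeds a large constant.

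Choose $l\ge1$ with $4^{-l}\le y/4<4^{1-l}$, and write $d=d_l$, $r=r_l$. Then
$$
d\le\frac{C4^l}p\le\frac C{py},\qquad p_ld^2\le\frac{C4^l}p\le\frac C{py}. \tag{15}
$$
In particular $2\sqrt d\le y/4$, so the level $l$ is in use. We condition on the bits of all other levels.

The reflection at $\alpha$ multiplies $g(e^{i\omega})$ by
$$
W_\alpha(\omega)=b(\omega-\alpha)\,b(\omega+\alpha),\qquad b(\omega)=\frac{r-e^{i\omega}}{1-re^{i\omega}} .
$$
We have
$$
b+1=\frac{(1+r)(1-e^{i\omega})}{1-re^{i\omega}},\qquad b-1=-\frac{d(1+e^{i\omega})}{1-re^{i\omega}},
$$
and $|1-re^{i\omega}|^2=d^2+r|1-e^{i\omega}|^2$. Hence, for $|\omega|\le\pi$,
$$
|b(\omega)+1|\le2|\omega|/d,\qquad|b(\omega)-1|\le5d/|\omega|. \tag{16}
$$

*The mean.* Suppose $\operatorname{dist}(\omega,\pi\mathbb Z)\ge6d$. At least $\lfloor p_ld/4\pi\rfloor\ge2l$ points $\alpha\in\Theta_l$ lie within $d/4$ of $\omega$. They lie in one open half of the circle, so they correspond to different bits. For each of them (16) gives $|1+W_\alpha(\omega)|/2\le1/2$. Thus $|\mathsf Eg(e^{i\omega})|\le4^{-l}$.

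The remaining $\omega$ have normalized measure at most $4d$. So for every $t$
$$
|\mathsf E(g*\xi)_t|\le\|\mathsf Eg\|_{L^2}\le4^{-l}+2\sqrt d\le y/2. \tag{17}
$$

*The fluctuation.* We claim that for every $\eta\in L^2$
$$
\sum_{\alpha\in\Theta_l}\Big|\int\eta\,(W_\alpha-1)\Big|^2\le Cp_ld^2\|\eta\|_{L^2}^2. \tag{18}
$$
Write $b_\pm=b(\cdot\pm\alpha)$, so that
$$
W_\alpha-1=(b_+-1)+(b_--1)+(b_+-1)(b_--1).
$$
We have $b-1=\sum_{m\ge0}b_me^{im\omega}$ with $|b_m|\le3dr^m$. Let $\eta_m$ be the Fourier coefficients of $\eta$. The discrete Parseval identity and the Cauchy–Schwarz inequality give
$$
\sum_{\alpha\in\Theta_l}\Big|\int\eta\,(b_\pm-1)\Big|^2
\le p_l\sum_{j=0}^{p_l-1}\Big(\sum_{m\equiv j\ (\mathrm{mod}\ p_l)}|b_m\eta_{-m}|\Big)^2
\le\frac{9p_ld^2}{1-r^{2p_l}}\|\eta\|_{L^2}^2 .
$$
For the product term let $\alpha^\circ=\operatorname{dist}(\alpha,\pi\mathbb Z)$. For each $\omega$, one of the points $\omega\pm\alpha$ is at distance at least $\alpha^\circ$ from $2\pi\mathbb Z$. Since $\|b-1\|_{L^2}^2=2d$, (16) gives
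$$
\|(b_+-1)(b_--1)\|_{L^2}^2\le Cd\min\{1,(d/\alpha^\circ)^2\}.
$$
The sum of these bounds over $\alpha$ is at most $Cp_ld^2$, because $p_ld\ge1$. This proves (18).

Now $(g*\xi)_t=\int\eta$, where $\eta(\omega)=g(e^{i\omega})\sum_j\xi_je^{i(j-t)\omega}$ has norm at most one. Changing the bit at $\alpha$ changes this integral by $\int\eta(W_\alpha-1)$ or by $\int\eta(\overline{W_\alpha}-1)$. Apply (18) to $\eta$ and $\bar\eta$, and use (15). Then (7) holds with $v=C/(py)$. Together with (17), this gives
$$
P(|(g*\xi)_t|>y)\le2e^{-cpy^3}. \tag{19}
$$
The bound does not depend on the other levels, so it holds unconditionally.

*The supremum.* By (14), $\sum_{j>p^2}g_j^2\le1/p\le y^2/4$. Hence $|(g*\xi)_t|>y$ is possible only if $\sum_{j=0}^{p^2}\xi_{t-j}^2>y^2/4$. This condition does not involve $g$, and at most $4(p^2+1)/y^2\le Cp^3$ indices $t$ satisfy it. Summing (19) over them gives $P(Y>y)\le Cp^3e^{-cx}$, which proves the lemma. $\square$

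### 4.4. Proofs of Theorems 2 and 3

*The likelihood ratio.* Let $\{v_t\}$ be the Gaussian sequence for which $e_t=a_*(B)v_t$ are independent standard normal variables. Write $\mathsf E_0$ for the corresponding expectation.

If $a\in\mathcal A_p$ and $|a|=|a_*|$ on the circle, the variables
$$
x_t^a=a(B)v_t=\sum_jg_je_{t-j}
$$
are also independent standard normal. For $N\ge n$ put
$$
L_{a,N}=\mathsf E_0\Big[\prod_{|t|\le N}\big(1+\theta h_k(x_t^a)\big)\,\Big|\,V\Big].
$$
This is the density of $V$ with respect to $P_0$ when the innovations with $|t|\le N$ have d.f. $G_{k,\theta}$ and the others have d.f. $\Phi$.

The Laurent coefficients of $1/a$ are summable. So, as $N\to\infty$, this law converges to $P_{a,G_{k,\theta}}$ weakly and with all moments. Total variation distance is lower semicontinuous under weak convergence. It therefore suffices to obtain bounds that are uniform in $N$.

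Let $\Pi$ be the orthogonal projection, in the Gaussian space spanned by $\{e_t\}$, onto the span of the coordinates of $V$. Given $a$ and $a'$, take copies of $(x_t^a)_{|t|\le N}$ and $(x_s^{a'})_{|s|\le N}$ that are conditionally independent given $V$. They are jointly Gaussian, and (10) gives
$$
\mathsf E_0L_{a,N}L_{a',N}=Z_U(\theta^2),\qquad U_{ts}=\mathsf E_0\big[x_t^a\,\Pi x_s^{a'}\big]. \tag{20}
$$

Write $\Pi x_s^{a'}=\sum_i\xi_{s,i}e_i$. The sequences $\xi_s$ depend on $a'$ but not on $a$, and
$$
U_{ts}=(g*\xi_s)_t,\qquad\|\xi_s\|_2\le1,\qquad\sum_s\|\xi_s\|_2^2\le\operatorname{tr}\Pi=n+p\le2n .
$$
Convolution with $g$ preserves the $\ell^2$ norm. With $Y_s=\sup_t|(g*\xi_s)_t|$ we obtain
$$
\Lambda:=\sum_{s,t}|U_{ts}|^k\le\sum_s\|\xi_s\|_2^2\,Y_s^{k-2}\le2n. \tag{21}
$$

In the rest of this subsection $a$ and $a'$ are independent and uniform on $\mathcal F_p$, and $\bar L_N$ is the average of $L_{a,N}$ over $a$. Conditionally on $a'$, Lemma 2 applies to each $Y_s$.

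**Proof of Theorem 2.** Put $\lambda=2Kn\theta^2/p$. By taking the constant $c$ in the theorem small, we ensure that $\theta\le\theta_k$, that $\theta^2\le\tau_0$, and that $\lambda$ is at most half the constant $c$ of Lemma 2.

Lemma 1, (20), (21) and convexity of the exponential give
$$
\mathsf E_0(\bar L_N-1)^2\le\mathsf E\big(e^{K\theta^2\Lambda}-1\big)
\le\mathsf E\sum_s\frac{\|\xi_s\|_2^2}{2n}\big(e^{\lambda pY_s^4}-1\big).
$$
Here we used $k-2\ge4$ and $Y_s\le1$.

Fix $a'$ and $s$, and let $X=pY_s^3$. Then $pY_s^4=p^{-1/3}X^{4/3}\le X$. On the event $X\le C\log(2p)$ the quantity $pY_s^4$ is bounded by a constant. Off this event we use the exponential tail in Lemma 2. Since $e^w-1\le we^w$,
$$
\mathsf E\big(e^{\lambda pY_s^4}-1\big)\le\lambda p^{-1/3}\,\mathsf E\big[X^{4/3}e^{\lambda pY_s^4}\big]
\le C\lambda p^{-1/3}\log^{4/3}(2p)\le C\lambda p^{-1/4}.
$$
Thus $\mathsf E_0|\bar L_N-1|\le C\theta\sqrt{n/p}\,p^{-1/8}$ for every $N$. $\square$

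**Proof of Theorem 3.** Choose an even $k\ge6$ with $(k-2)\gamma^2\ge12$, and put
$$
\theta=\min\big(\theta_k,\sqrt{\tau_0/2}\big),\qquad D=p^{1-\gamma}.
$$
The variable $\mathsf E_0[h_S(x^a)\mid V]$ lies in the Wiener chaos of order $k|S|$ of $V$. So the projection of $\bar L_N-1$ onto the polynomials of degree at most $D$ has squared norm $\mathsf E\,\Sigma$, where
$$
\Sigma=\sum_{1\le m\le D/k}\theta^{2m}Z_m(U).
$$
By the Cauchy–Schwarz inequality it suffices to show that $\mathsf E\,\Sigma\le Cn^{-1/2}$.

We bound $\Sigma$ in two ways. Lemma 1 and Parseval's identity on the circle $|\tau|=\tau_0$ give
$$
\sum_{m\ge1}\tau_0^{2m}Z_m(U)^2\le e^{2K\tau_0\Lambda}-1 .
$$
Since $\theta^2\le\tau_0/2$, it follows that $|\Sigma|\le Cn^{-1/2}$ whenever $\Lambda\le3/n$. In all cases $\Lambda\le2n$, so Cauchy's inequality on the circle $|\tau|=\tau_0/n$ gives $|Z_m(U)|\le C(n/\tau_0)^m$. Hence always $|\Sigma|\le Cn^D$.

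Let $y=p^{-\gamma/6}$. Since $p\ge n^\gamma$, we have $y^{k-2}\le n^{-2}$. By (21),
$$
\Lambda\le2/n+\sum_s\|\xi_s\|_2^2\,I(Y_s>y).
$$
For large $n$, Markov's inequality and Lemma 2 give $P(\Lambda>3/n)\le2n^2\exp(-cp^{1-\gamma/2})$. Therefore
$$
\mathsf E\,\Sigma\le Cn^{-1/2}+C\exp\big\{(p^{1-\gamma}+2)\log n-cp^{1-\gamma/2}\big\}\le Cn^{-1/2},
$$
because $\log n\le\gamma^{-1}\log p$. $\square$

### 4.5. Proofs of the corollaries and of Proposition 1

**Proof of Corollary 1.** The upper bound is Theorem 1 with $z=\lambda^2p$. The lower bound follows from Theorem 2 with $k=6$, once we show that $\Delta_2(G_{k,\theta})\ge c\theta$ for small $\theta$.

We have $G_{k,\theta}=\Phi-\theta k^{-1/2}h_{k-1}\varphi$, which is uniformly within $C\theta$ of $\Phi$. So only the values with $|\mu|+|\sigma-1|\le C\theta$ matter in the definition of $\Delta_2$. For these, uniformly in $x$,
$$
G_{k,\theta}(\mu+\sigma x)-\Phi(x)=\varphi(x)\big[\mu+(\sigma-1)x-\theta k^{-1/2}h_{k-1}(x)\big]+O(\theta^2).
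$$
The functions $1$, $x$ and $h_{k-1}$ are linearly independent, and the required bound follows. $\square$

**Proof of Corollary 2.** By the convergence of types theorem, $\Delta(G)>0$ for every non-normal $G$. If $p=o(n)$, apply Theorem 1 with $z=\sqrt{np}$.

Otherwise $p/n$ is bounded away from zero along a subsequence. Along it, Theorem 2 applies with a fixed small $\theta>0$, and its bound tends to zero. No tests can then have size tending to zero and power tending to one uniformly in $a$ against $G_{6,\theta}$. $\square$

**Proof of Proposition 1.** Let $\theta=\lambda/\sqrt n$. We use the notation of Section 4.4 with the given $a$ and $a_*$, and take $a'=a$ in (20).

For $1\le t\le n$ we have $\Pi x_t^a=x_t^a$. Hence $U$ is the direct sum of the identity matrix of order $n$ and a matrix whose squared entries add up to at most $p$. Put
$$
L^\circ=\prod_{t=1}^n\big(1+\theta h_k(x_t^a)\big)=\mathsf E_0[L_{a,N}\mid x_1^a,\dots,x_n^a].
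$$
The function $Z_U$ is multiplicative over direct sums, so by Lemma 1
$$
\mathsf E_0(L_{a,N}-L^\circ)^2\le(1+\theta^2)^n\big(e^{K\theta^2p}-1\big)\to0
$$
uniformly in $N$. We may therefore replace $P_{a,G}$ by the law with density $L^\circ$ with respect to $P_0=P_{a,\Phi}$. Under $P_0$,
$$
\log L^\circ=\lambda n^{-1/2}\sum_{t=1}^nh_k(x_t^a)-\lambda^2/2+o_P(1).
$$

Under $P_0$ the sequence $\{v_t\}$ is also a causal Gaussian autoregression. Choosing the sign of $a_*$ so that $a_*(0)>0$, its standardized innovations are $e_t$. By [5] (see formula (5) of [6]), $\hat G_n$ is uniformly within $o_P(n^{-1/2})$ of the empirical d.f. of the centred causal innovations. Hence, uniformly in $x$,
$$
n^{1/2}\big[\hat G_n(\hat s_nx)-\Phi(x)\big]=n^{-1/2}\sum_{t=1}^n\chi_x(e_t)+o_P(1),
$$
$$
\chi_x(e)=I(e\le x)-\Phi(x)+\varphi(x)e+\tfrac12x\varphi(x)(e^2-1).
$$

The Gaussian sequence $(e_t,x_t^a)$ is stationary with summable covariances. Normalized sums of centred square integrable functions of such a sequence are jointly asymptotically normal [2, Theorem 4]. Since $\mathsf E_0x_0^ae_{-j}=g_j$, the limiting covariance of the last sum with $\log L^\circ$ is
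$$
\lambda\sum_j\mathsf E_0\,\chi_x(e_{-j})h_k(x_0^a)=\lambda\Big(\sum_jg_j^k\Big)\int_{-\infty}^xh_k\,d\Phi .
$$
Le Cam's third lemma [20] gives convergence of the finite-dimensional distributions. Tightness is inherited from $P_0$ by contiguity. $\square$
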